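# Spherical grand-canonical minority games with slow heterogeneous score discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the efficient phase of the spherical grand-canonical minority game is recovered when all speculators forget very slowly, but not equally slowly. The memory-loss rates are $\delta r_i$, with an arbitrary limiting distribution of the $r_i$ on $(0,1]$. We assume zero disincentive to trade, at least one producer per four information patterns, and enough speculators for efficiency at $\delta=0$. The limit $\delta\to0$ turns out to be singular. We derive an exact phase boundary, which depends on the dispersion of the rates and not on their size. On one side the predictability is $O(\delta^2)$ for all initial scores of order one. On the other side, for uniform and sufficiently biased starts of order one, forgetting makes the scores grow, and the predictability stays above a constant independent of $\delta$. For Pareto-distributed memory times with tail exponent $\gamma$, adding speculators leads to the first regime if and only if $\gamma>1/2$. The proofs apply to the microscopic dynamics of large systems, hold uniformly in time, and use no stationarity ansatz.

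## 1. Introduction

No trader remembers everything, and no two traders forget at the same pace. The efficient phase of the minority game (MG) [1] and of its grand-canonical version (GCMG) [2], on the other hand, is derived for agents who keep their scores for ever. One would like to read it as an approximation to a market whose participants all have long memories. This is hard to check in conventional games, where exponential score discounting [3] defeats the usual methods of solution [4]. Groups with different score memories have been treated analytically by Mosetti, Challet and Zhang [5], in a game with a single information pattern.

The closest earlier work is that of Bladon, Richardson and Galla [6]. Building on [7, 8], they introduced a spherical GCMG which remains solvable under discounting. With $n$ speculators and $n_p$ producers per pattern, and without memory loss, their market is efficient for $n>1+2\sqrt{n_p}$. They solved the stationary states for a uniform loss rate. They also treated a mixture of forgetful agents with a fraction $q$ of agents of perfect memory, and found an efficient phase for each $q>0$, in line with the results of [9] for other mixed populations. To our knowledge it has not been asked what happens when every rate is positive, all are small, and they differ.

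We answer this question for the spherical model, at zero disincentive to trade and for $n_p\ge1/4$, $n>1+2\sqrt{n_p}$. Let the rates be $\delta r_i$, and let $\langle\cdot\rangle$ denote the average over the limiting distribution of the $r_i$. Define $\theta_*>0$, $Y$ and $Y_c$ by

$$
n\Big\langle\frac{\theta_*}{\theta_*+r}\Big\rangle=1,\qquad Y=n\Big\langle\Big(\frac{\theta_*}{\theta_*+r}\Big)^2\Big\rangle,\qquad Y_c=\frac{n}{2n+4n_p-1}. \tag{1}
$$

If $Y<Y_c$, the predictability is $O(\delta^2)$ for all initial scores of order one. If $Y>Y_c$, uniform and sufficiently biased starts of order one lead to a predictability which does not vanish as $\delta\to0$. The line $Y=Y_c$ contains both efficiency boundaries of [6] as special or limiting cases. It also shows that lengthening the memory of every single agent can remove the transition altogether.

The mechanism starts from a known observation [10]: without discounting, the part of the score vector orthogonal to the strategy vectors is conserved. Uniform discounting erases this part. Heterogeneous discounting can amplify it exponentially, until the scores are of order $1/\delta$ and the amount forgotten per step is of order one. The main difficulty is to show that the scores never collapse again. We do so by means of a correlation inequality for free random variables.

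Section 2 defines the model. In Section 3 we develop the macroscopic theory and compute the frozen states and their stability. Section 4 treats the dynamics on the two sides of the transition. Phase diagrams for specific populations follow in Section 5, and the last section lists what remains open.

## 2. Definition of the model

The market consists of $N_s$ speculators and $N_p$ producers, $N=N_s+N_p$. Each holds a strategy $R_i\in\{-1,1\}^P$ with independent uniform entries. We let $P\to\infty$ with $N_s/P\to n$ and $N_p/P\to n_p$. Our $n$ is called $n_s$ in [6].

Let $X$ be the $N_s\times P$ matrix with entries $R_i^\mu/\sqrt P$, and let $\omega$ be $P^{-1/2}$ times the sum of the producers' strategies. On both $\mathbb R^{N_s}$ and $\mathbb R^P$ we use the scalar product $v\cdot v'=N_s^{-1}\sum_jv_jv'_j$ and its norm. The vector with all entries equal to one is $\mathbf 1$.

Producers always trade one unit. Speculator $i$ has a score $u_i$ and trades the amount $(1+\phi_i)/2$. The spherical constraint and the rescaled bids are given by

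$$
\lambda=\|u\|,\qquad \phi=u/\lambda,\qquad a=X^T(\mathbf 1+\phi)+2\omega. \tag{2}
$$

If $u=0$, any unit vector may be used for $\phi$. The total bid of [6] is $A^\mu=\frac12\sqrt{P/N}\,a^\mu$.

Speculator $i$ discounts at rate $\delta r_i$. The numbers $r_i\in(0,1]$ do not depend on the strategies, and their empirical distribution tends to a probability measure $\nu$ on $(0,1]$. Nobody has perfect memory. Put $D=\mathrm{diag}(r_i)$, $W=XX^T$ and $h=W\mathbf 1+2X\omega$. With scores measured in units of $P/N$, the batch rule of [6] at zero disincentive reads

$$
u(t+1)=(1-\delta D)u(t)-Xa(t),\qquad Xa=W\phi+h. \tag{3}
$$

Writing $\bar a_T=T^{-1}\sum_{t<T}a(t)$, and similarly $\bar u_T$, the predictability over $T$ steps is

$$
H_T=\frac{N_s}{4N}\|\bar a_T\|^2. \tag{4}
$$

Its long-time limit, when it exists, is the usual $H$. Throughout the paper we assume

$$
n_p\ge\tfrac14,\qquad n>n_0\equiv1+2\sqrt{n_p}. \tag{5}
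$$

This covers the whole efficient phase at the standard value $n_p=1$. We abbreviate $p=n+4n_p-1$ and

$$
I_k(\theta)=\Big\langle\Big(\frac{\theta}{\theta+r}\Big)^k\Big\rangle,\qquad \Phi(\theta)=I_2(\theta)\,\big[2n+4n_p+1-2nI_1(\theta)\big]. \tag{6}
$$

Since $I_1$ increases from 0 to 1, the number $\theta_*$ in (1) is unique. Moreover $Y<1$, $\Phi(0+)=0$ and $\Phi(\theta_*)=Y/Y_c$.

A statement holds *with high probability* (w.h.p.) if its probability over the strategies tends to one as $P\to\infty$. Limits of random quantities are limits in probability. The letters $c,C$ denote positive constants which may change from line to line. They may depend on $(n,n_p,\nu)$, but never on $P$, $\delta$, time or the initial scores. Inequalities involving the random matrices are understood to hold w.h.p.

## 3. Analysis of the stationary states

### 3.1. Macroscopic theory

We use two results from random matrix theory. The first is the Bai–Yin theorem [11]: for a $k\times l$ matrix of independent random signs with $k/l\to y\in(0,1)$, the extreme singular values divided by $\sqrt l$ tend to $1\pm\sqrt y$. Hence $X$ has rank $P$, and the non-zero eigenvalues of $W$ lie in $[c,w]$, where $w=(1+\sqrt n)^2+1$. We also have $\|h\|\le C$ and

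$$
D+W\ge c. \tag{7}
$$

To see (7), write $v=v_1+v_2$, with $v_1$ supported on the $\lfloor P/2\rfloor$ agents with the smallest rates and $v_2$ on the others. Then $\|v_2\|^2\le C\,v\cdot Dv$, because $\nu$ has no atom at zero. The Bai–Yin theorem for the selected rows gives $\|v_1\|\le C\|X^Tv_1\|\le C(\|X^Tv\|+\|v_2\|)$.

The second result is asymptotic freeness ([12, Theorem 5.4.5], with $X$ taken as an off-diagonal block of a Wigner matrix). For every polynomial $Q$ in $W$ and $D$, the quantity $N_s^{-1}\mathrm{tr}\,Q$ has a limit $\tau(Q)$, which is the same as for Gaussian $X$. Under the trace $\tau$ the two variables are free, $D$ has law $\nu$, and $W$ has the Marchenko–Pastur law of mean one with an atom $1-1/n$ at zero.

Put $\psi(Q)=\tau(WQ)$ and $\xi(Q)=\tau(W^2Q)+4n_p\psi(Q)$. Then

$$
\mathbf 1\cdot Q\mathbf 1\to\tau(Q),\quad X\omega\cdot QX\omega\to n_p\psi(Q),\quad X\omega\cdot Q\mathbf 1\to0,\quad h\cdot Qh\to\xi(Q). \tag{8}
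$$

Indeed, multiplying the rows of $X$ by independent signs preserves its law and turns $\mathbf 1$ into a vector of independent signs. The first three expressions are then quadratic or linear forms in independent centred variables, with conditional variance $O(1/P)$. The fourth limit follows from them.

These limits extend to all matrices which can be approximated in operator norm by polynomials, uniformly in $P$. By the spectral bounds above, this includes every inverse and projector used below. For $v=Qh$ with such a $Q$, and for each $\epsilon>0$, we may decompose

$$
v=Dv_1+v_2,\qquad \|v_1\|\le C(\epsilon),\qquad\|v_2\|\le\epsilon. \tag{9}
$$

It suffices to take $v_1=(\theta+D)^{-1}v$ and $v_2=\theta v_1$ with $\theta$ small, since (8) gives $\lim\|v_2\|^2\le CI_2(\theta)$.

Gaussian integration by parts in the entries of $X$ yields the standard loop equation

$$
\psi(Q)=\tau(Q)+n\sum_{Q=Q_1WQ_2}\psi(Q_1)\,\tau(Q_2). \tag{10}
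$$

For a monomial the sum runs over the occurrences of $W$, and it is extended linearly. Applying (10) to $QW$ gives

$$
\xi(Q)=(p+2)\psi(Q)+n\sum_{Q=Q_1WQ_2}\psi(Q_1)\,\psi(Q_2). \tag{11}
$$

For $\Lambda>0$ and $\zeta\ge0$ let $d=\Lambda D$ and

$$
G_\zeta=(\zeta+d+W)^{-1}=\sum_{k\ge0}\frac{[\Lambda(1-D)+(w-W)]^k}{(\zeta+\Lambda+w)^{k+1}}. \tag{12}
$$

The series converges geometrically by (7). Equations (10) and (11) therefore also hold for products containing resolvents. The factor $G_\zeta$ in $Q'G_\zeta Q''$ contributes the pair $(Q_1,Q_2)=(Q'G_\zeta,G_\zeta Q'')$ with a minus sign.

Define $\kappa_\zeta=1-n\psi(G_\zeta)$ and $m_\zeta(r)=\kappa_\zeta/(\zeta+\Lambda r+\kappa_\zeta)$. We drop the subscript when $\zeta=0$ and write $\bar\kappa=1-\kappa$.

**Lemma 1.** *One has $\kappa_\zeta>0$ and $\psi(G_\zeta)=\langle m_\zeta\rangle$. For every continuous function $f=f(D)$,*

$$
\psi(G_\zeta fG)=\frac{\langle fmm_\zeta\rangle}{1-n\langle mm_\zeta\rangle},\qquad \xi(G_\zeta fG)=(p+\kappa+\kappa_\zeta)\,\psi(G_\zeta fG). \tag{13}
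$$

*Proof.* Equation (10) gives $\psi(G_\zeta f)=\kappa_\zeta\tau(G_\zeta f)$. The choice $f=1$ shows that $\kappa_\zeta>0$ and $1+n\tau(G)=1/\kappa$. Inserting $WG_\zeta=1-(\zeta+d)G_\zeta$ gives $\kappa_\zeta\tau(G_\zeta f)=\langle fm_\zeta\rangle$, which is the Marchenko–Pastur equation [13].

Let $x=\psi(G_\zeta fG)$. For another function $f_1$ of $D$, equation (10) reads

$$
\psi(G_\zeta fGf_1)=\kappa_\zeta\,\tau(G_\zeta fGf_1)-nx\,\tau(Gf_1).
$$

With $f_1=1$ this is $x=\kappa\kappa_\zeta\tau(G_\zeta fG)$. With $f_1=(\zeta+d+\kappa_\zeta)^{-1}$, and the same substitution for $WG_\zeta$, it becomes $\tau(G_\zeta fG)=\tau(Gf_1f)+nx\,\tau(Gf_1)$. Together these give the first formula in (13). The second is (11). ∎

Put $\theta=\kappa/\Lambda$. Then $\Lambda\theta=\kappa=1-nI_1(\theta)$, so $\Lambda\mapsto\theta$ is a decreasing diffeomorphism from $(0,\infty)$ onto $(0,\theta_*)$. The fixed points of (3) with $\delta\lambda=\Lambda>0$ are exactly the points $u=\lambda\phi_\Lambda$ for which $\phi_\Lambda=-Gh$ is a unit vector. By Lemma 1,

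$$
\|\phi_\Lambda\|^2\to\xi(G^2)=1+\frac{\Phi(\theta)-1}{1-nI_2(\theta)}. \tag{14}
$$

Limits of this kind are uniform on compact intervals of $\Lambda>0$, because the derivatives in $\Lambda$ are bounded there.

### 3.2. The limit of slow forgetting

Let $\Pi$ be the orthogonal projector onto $\ker W$, let $W^+$ be the pseudo-inverse, and put $b=-W^+h$. All bids vanish precisely when $\phi\in b+\ker W$. Since $\tau(W^+)=1/[n(n-1)]$, we have

$$
\|b\|^2\to\frac1n+\frac{4n_p}{n(n-1)}<1,
$$

where the inequality is the condition $n>n_0$. Thus $c_b=(1-\|b\|^2)^{1/2}$ is bounded away from zero.

On $\ker W$ the matrix $B=\Pi D\Pi$ satisfies $c\le B\le1$, by (7). We write $B^{-1}$ for its inverse there, extended by zero, and set

$$
g=-\Pi Db,\qquad \phi_0=b+B^{-1}g.
$$

Among all vectors with vanishing bids, $b$ minimises $\sum_i\phi_i^2$, whereas $\phi_0$ minimises $\sum_ir_i\phi_i^2$.

For $\Lambda\le1$ the matrices $\Lambda G$ and $GW=1-\Lambda GD$ are bounded, again by (7). Since $\Pi(1-DB^{-1})=0$, we have $\Lambda G-B^{-1}=\Lambda\,GW\,W^+(1-DB^{-1})$. Also $\phi_\Lambda=b-\Lambda GDb$. Therefore

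$$
\|\Lambda G-B^{-1}\|\le C\Lambda,\qquad\|\phi_\Lambda-\phi_0\|\le C\Lambda. \tag{15}
$$

Letting $\Lambda\to0$ in (14) now gives $\|\phi_0\|^2\to1+(Y/Y_c-1)/(1-Y)$. Consequently the number $\beta\ge0$ defined by

$$
\beta^2=\frac{\|B^{-1}g\|^2}{c_b^2}=\frac{\|\phi_0\|^2-\|b\|^2}{1-\|b\|^2} \tag{16}
$$

has a limit smaller than one if $Y<Y_c$, and larger than one if $Y>Y_c$. The line $Y=Y_c$ is thus the place where $\phi_0$, rather than $b$, crosses the unit sphere.

### 3.3. Frozen states with bounded scores

**Theorem 1.** *Assume (5). Let $\theta\in(0,\theta_*)$ satisfy $\Phi(\theta)=1$ and $\Phi'(\theta)>0$, and put $\kappa=1-nI_1(\theta)$. There is $\delta_*>0$ such that, w.h.p., the map (3) has a linearly stable fixed point for all $0<\delta\le\delta_*$. At this point $\delta\lambda$ and $H$ do not depend on $\delta$, and*

$$
\delta\lambda\to\frac\kappa\theta,\qquad H\to\frac{\kappa^2(n+2n_p-1+\kappa)}{2(n+n_p)}. \tag{17}
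$$

*Proof. Existence.* The right-hand side of (14) crosses one transversally at $\Lambda=\kappa/\theta$. Hence w.h.p. there is $\Lambda_P\to\Lambda$ with $\|\phi_{\Lambda_P}\|=1$. Constants in this proof may depend on $\theta$.

Let $k=n\psi(G_\zeta G)$, and let $k_0$ be its value at $\zeta=0$. The resolvent identity $\zeta G_\zeta G=G-G_\zeta$, Lemma 1 and the condition $\xi(G^2)=1$ give

$$
\kappa_\zeta=\kappa+\zeta k,\qquad n\psi\big(G_\zeta(\zeta+d)G\big)=\kappa_\zeta(\bar\kappa-\kappa k),\qquad k_0=\frac n{p+2\kappa}. \tag{18}
$$

For the middle identity we used $(\zeta+\Lambda r)m_\zeta=\kappa_\zeta(1-m_\zeta)$.

*Predictability.* At the fixed point $Xa=-d\phi$, so that

$$
\|a\|^2=\|X^T\mathbf 1+2\omega\|^2-h\cdot Gh-h\cdot GdGh.
$$

After multiplication by $n$, the three terms tend to $p+1$, to $\bar\kappa(p+1+\kappa)$ and to $\kappa\bar\kappa(p+2\kappa)-n\kappa^2$, by (8), (11) and (18). Hence $n\|a\|^2\to\kappa^2(n+p-1+2\kappa)$, which is (17).

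*Stability.* The Jacobian is $1-(\delta/\Lambda_P)J$, where $Jv=(d+W)v-(\phi\cdot v)W\phi$. The matrix $J$ is bounded and independent of $\delta$. It therefore suffices to show that its eigenvalues have real part at least $c$.

In a half-plane $\mathrm{Re}\,\zeta>-c$, an eigenvalue $-\zeta$ of $J$ is a zero of

$$
1-\phi\cdot G_\zeta W\phi=\phi\cdot G_\zeta(\zeta+d)\phi.
$$

These functions are analytic and uniformly bounded there. By Vitali's theorem they converge locally uniformly to $F(\zeta)=\xi(GG_\zeta(\zeta+d)G)$. We must show that $F$ has no zero with $\mathrm{Re}\,\zeta\ge0$.

At the origin $F(0)=-\frac\Lambda2\partial_\Lambda\xi(G^2)$, which is positive because $\Phi'(\theta)>0$. For real $\zeta>0$, the resolvent identity, (13) and (18) give

$$
\zeta F=\zeta+\frac{\kappa(\bar\kappa-\kappa k_0)}{k_0}-(\kappa+\zeta k)(\bar\kappa-\kappa k)\Big(\frac1{k_0}+\frac{\zeta k}n\Big).
$$

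This identity continues analytically to the half-plane. Put

$$
z=k/k_0,\qquad j=(1-z)/\zeta,\qquad\sigma=1+\kappa k_0/n,\qquad\Xi=z(\bar\kappa-\kappa k_0z).
$$

Then $F=1-\kappa^2j-\Xi\,(\sigma+k_0^2\zeta z/n)$. With $j_0=j(0)$, it follows that for $\zeta\neq0$

$$
\frac{F}{1-z}=\frac{F(0)}{1-z}+\kappa^2\,\frac{j_0-j}{\zeta j}+\sigma\big[\bar\kappa-\kappa k_0(1+z)\big]-\frac{k_0^2}n\,\Xi\,\frac zj. \tag{19}
$$

To bound these terms, define a probability measure $\pi$ by $\int f\,\mathrm d\pi=\psi(G^2f(d+W))/\psi(G^2)$. It has compact support in $(0,\infty)$ and mean $\bar x=\bar\kappa/k_0$, and

$$
z=\int\frac{x\,\pi(\mathrm dx)}{x+\zeta},\qquad j=\int\frac{\pi(\mathrm dx)}{x+\zeta}.
$$

For $\mathrm{Re}\,\zeta\ge0$ we have $\mathrm{Re}\,j>0$, and both $z$ and $1-z$ lie in the disc with diameter $[0,1]$. In particular $\mathrm{Re}\,(1-z)^{-1}\ge1$.

The first step of the Jacobi continued fraction gives $1/j=\zeta+\bar x-\int(x+\zeta)^{-1}\pi_1(\mathrm dx)$, where $\pi_1$ is a positive measure on the convex hull of the support of $\pi$. Hence

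$$
\frac{j_0-j}{\zeta j}=j_0\Big(1+\int\frac{\pi_1(\mathrm dx)}{x(x+\zeta)}\Big),\qquad\frac zj=\frac1{j_0}+\int\frac{\zeta}{x+\zeta}\,\frac{\pi_1(\mathrm dx)}x.
$$

The first quantity has real part at least $j_0$, and the second has modulus at most $\bar x$.

Finally, $n_p\ge1/4$ implies $k_0\le n/(n+2\kappa)$, so $\sigma k_0\le1$ and $|\Xi|\le1$. Inserting these bounds in (19),

$$
\mathrm{Re}\,\frac F{1-z}\ge F(0)+\kappa^2j_0+\sigma(\bar\kappa-2\kappa k_0)-\frac{\bar\kappa}n=1-\sigma\kappa k_0-\frac{\bar\kappa}n\ge\bar\kappa\Big(1-\frac1n\Big)>0.\qquad∎
$$

## 4. Dynamics on the two sides of the transition

### 4.1. Fast and slow components of the scores

For a score vector $u$ define

$$
K=\Pi u,\qquad e=u-K-\frac{\|K\|}{c_b}\,b,\qquad E=(e\cdot W^+e)^{1/2}.
$$

Here $K$ is the component which is conserved at $\delta=0$. The vector $e$ lies in the range of $W$ and measures the distance from the cone of scores with vanishing bids. Note that $E$ is a Lipschitz function of $u$, and that $c\lambda\le\|K\|+E\le C\lambda$. A prime will denote the value after one step.

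**Lemma 2.** *Let $0<\delta\le1/4$. Then*

$$
K'=(1-\delta B)K+\delta\,\frac{\|K\|}{c_b}\,g-\delta\,\Pi De, \tag{20}
$$

$$
E'\le(1-c/\lambda)E+C\delta\lambda\qquad\text{if }\lambda\ge4w. \tag{21}
$$

*Moreover, $\lambda'<\lambda$ whenever $\delta\lambda\ge C$. If $\lambda(0)\le1/\delta$, then $\lambda\le C/\delta$ and $|\lambda'-\lambda|\le C$ at all times.*

*Proof.* Equation (20) is the projection of (3) onto $\ker W$.

For (21), write $u-e=\tilde\lambda\tilde\phi$, where $\tilde\lambda=\|K\|/c_b$ and $\tilde\phi$ is a unit vector in $b+\ker W$. Then $Xa=W(\phi-\tilde\phi)$ and $2e\cdot(\phi-\tilde\phi)=(\lambda+\tilde\lambda)\|\phi-\tilde\phi\|^2$. The step $u\mapsto u-Xa$ leaves $K$ unchanged, so it replaces $E^2$ by at most

$$
E^2-(\lambda+\tilde\lambda-w)\|\phi-\tilde\phi\|^2.
$$

Since $E$ vanishes at $\lambda\tilde\phi$, we have $E\le C\lambda\|\phi-\tilde\phi\|$. For $\lambda\ge4w$ this step therefore multiplies $E$ by at most $1-c/\lambda$. The remaining term $-\delta Du$ changes $E$ by at most $C\delta\lambda$.

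Next put $\Lambda=\delta\lambda$. For $\lambda\ge4w$ we have $0\le\delta D+W/\lambda\le1/2$, and squaring (3) gives

$$
\lambda'^2\le\lambda^2-\lambda\big[\phi\cdot(\Lambda D+W)\phi+2h\cdot\phi\big]+2\|h\|^2.
$$

Write $h=Dh_1+h_2$ as in (9). For $\Lambda>1$, (7) shows that the bracket is at least $c-2\|h_2\|-\|h_1\|^2/(\Lambda-1)$. This exceeds $c/2$ if $h_2$ is chosen small and $\Lambda$ is large. Thus $\lambda'<\lambda$ for $\Lambda\ge C$. The last claims follow from $\|Xa\|\le C$. ∎

Summing (3) over time relates the predictability to the mean score:

$$
X\bar a_T=-\delta D\bar u_T-\frac{u(T)-u(0)}T. \tag{22}
$$

### 4.2. Nearly efficient phase (E)

**Theorem 2.** *Assume (5) and $Y<Y_c$. There are $c,C,\delta_*>0$ such that, w.h.p., for all $0<\delta\le\delta_*$ every trajectory with $\lambda(0)\le c/\delta$ satisfies*

$$
\lambda(T)\le C(1+\lambda(0)),\qquad H_T\le C(1+\lambda(0))^2\Big(\delta+\frac1T\Big)^2\qquad\text{for all }T\ge1.
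$$

*Proof.* Let $L_t=\max_{s\le t}\lambda(s)$. If $\lambda\ge4w$, then (21) gives $E'\le\max(E,C\delta\lambda^2)$. Otherwise $E'\le C$. Hence $E(s)\le C(1+\lambda(0)+\delta L_t^2)$ for $s\le t+1$.

Now iterate (20) in an eigenbasis of $B$. The weights $\delta(1-\delta B)^k$ are non-negative and sum to $B^{-1}$, so

$$
\max_{s\le t+1}\|K(s)\|\le\|K(0)\|+\beta\max_{s\le t+1}\|K(s)\|+C\max_{s\le t+1}E(s).
$$

Since $\beta\le1-c$ by (16), we obtain $L_{t+1}\le C_1(1+\lambda(0)+\delta L_t^2)$ for some constant $C_1\ge1$. By induction $L_t\le2C_1(1+\lambda(0))$, provided that $4C_1^2\delta(1+\lambda(0))\le1$. The bound on $H_T$ follows from (22) and $\|\bar a_T\|\le C\|X\bar a_T\|$. ∎

### 4.3. A correlation inequality

When $\beta>1$, equation (20) will make the scores grow as long as $\delta\lambda$ is small. Once $\delta\lambda$ is of order one there is no separation of time scales, and a different argument is needed. It rests on a positivity property of the limiting trace.

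Let $\mathcal C$ be the norm-closed convex cone generated by $1$ and all products of the factors $1-D$ and $w-W$. It is closed under multiplication, and it contains $G$ by (12).

**Lemma 3.** *For $Q,Q'\in\mathcal C$ one has $\psi(Q)\ge0$ and $\psi(QQ')\ge\psi(Q)\psi(Q')$.*

The proof uses a variant of the usual basis of a free product space [14]. Related expansions of mixed moments with non-negative coefficients appear in [15].

*Proof.* Let $P_j$, $Q_j$ and $\tilde Q_j$ be the orthonormal polynomials of, respectively, $\nu$, the law of $W$, and the law of $W$ weighted by $x$. Choose the leading coefficients to have sign $(-1)^j$. In the three-term recurrences all off-diagonal coefficients are then non-positive.

By freeness, the alternating words in the letters $P_j(D)$ and $Q_j(W)$, $j\ge1$, are orthonormal with respect to $\tau$. Consider the elements $v\,\tilde Q_k(W)$, $k\ge0$, where the word $v$ is empty or ends in a letter $P_j(D)$. They are orthonormal for the scalar product $\psi(Q^TQ')$. Indeed, the product of two of them is $\tau(v^Tv'f)$ with $f=W\tilde Q_k(W)\tilde Q_{k'}(W)$. The constant part of $f$ is $1$ if $k=k'$ and $0$ otherwise. Its centred part turns $v'$ into a combination of words ending in a letter $Q_j(W)$, and these are orthogonal to $v$.

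Left multiplication by $D$ or $W$ acts on these elements through the three-term recurrence of the leftmost letter. If that letter belongs to the other variable, one first inserts a letter of degree zero. In this basis $D$ and $W$ therefore have non-positive off-diagonal entries, and their diagonal entries are at most $1$ and $w$. Hence every element of $\mathcal C$ has a non-negative matrix. Both claims follow, since $\psi(Q)$ is the diagonal entry of $Q$ at the basis element $1$. ∎

We apply this to the projection of the scores on the vector

$$
\ell=B^{-2}g=-\lim_{\Lambda\to0}\Lambda G^2h.
$$

By (15) the limit is uniform in $P$. The quantity $\psi(G^2)=I_2/(1-nI_2)$ stays bounded as $\Lambda\to0$, so (8) gives $\ell\cdot\mathbf 1\to0$.

**Lemma 4.** *Suppose that $\nu$ is not a point mass. Fix $0<\delta\le1/4$ and put $t_1=2\lceil1/\delta\rceil$. W.h.p. the following holds for all starts $u(0)=u_0\mathbf 1$ with $|u_0|\le1/\delta$, and for all $t\ge t_1$. If $\lambda(s)\ge4w$ for every $s<t$, then*

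$$
\ell\cdot u(t)\ge c\min_{t-t_1\le s<t}\lambda(s)-C|u_0|-1.
$$

*Proof.* Put $M_s=1-\delta D-W/\lambda(s)$, $U_{t,s}=M_{t-1}\cdots M_{s+1}$ and $S_t=\sum_{0\le s<t}U_{t,s}$. Then

$$
u(t)=u_0\,U_{t,-1}\mathbf 1-S_th.
$$

Regard the $\lambda(s)$ for the moment as arbitrary parameters in $[4w,C/\delta]$, the range allowed by Lemma 2. Then $M_s\in\mathcal C$, and $0\le M_s\le1-c\delta$ by (7). In particular the initial condition contributes at most $C|u_0|$ to $\ell\cdot u(t)$.

Up to an error exponentially small in $k$, the matrices $S_t$ and $U_{t,-1}$ are polynomials of degree at most $k$ with bounded coefficients. At fixed $\delta$, the limits (8) for these matrices are therefore uniform in $t$ and in the parameters. This allows us to insert the actual, random values of $\lambda(s)$ afterwards.

Define

$$
\Gamma(Q)=\lim_{\Lambda\to0}\Lambda\,\psi(G^2Q)=\tau\big((1-DB^{-1})B^{-1}Q\big).
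$$

By Lemma 3, $\Gamma(QQ')\ge\Gamma(Q)\psi(Q')\ge0$ on $\mathcal C$. The explicit formula gives $\Gamma(WQ)=0$ and $\Gamma(1)=0$. Together with freeness it also gives

$$
\Gamma(1-D)=\tau\big(B^{-2}D(1-\Pi)D\big)\ge\tau\big(\Pi D(1-\Pi)D\big)=\frac{n-1}{n^2}\,\mathrm{Var}(r)>0. \tag{23}
$$

Applying (11) to $G^2S_t$, we find

$$
\xi(G^2S_t)=\sum_{s<t}\psi(G^2U_{t,s})\Big[p+2-n\psi(G)-\frac{n\psi(S_s)}{\lambda(s)}\Big]-n\,\psi(G^2)\,\psi(GS_t).
$$

Multiply by $\Lambda$ and let $\Lambda\to0$. Then $n\psi(G)\to1$, and the last term disappears because $\psi(G^2)$ and $WG$ are bounded. Thus

$$
-\ell\cdot S_th=\sum_{s<t}\Gamma(U_{t,s})\Big[n+4n_p-\frac{n\psi(S_s)}{\lambda(s)}\Big]+o(1). \tag{24}
$$

Along the actual trajectory, (8) gives $X\omega\cdot u(s)=-2n_p\psi(S_s)+o(1)$ and $\|X\omega\|^2\to n_p$. By the Cauchy–Schwarz inequality, $2\sqrt{n_p}\,\psi(S_s)\le\lambda(s)+o(1)$. Since $n_p\ge1/4$, each bracket in (24) is at least $1/2$. As $\Gamma(U_{t,s})\ge0$, the sum is at least $\Gamma(S_t)/2$.

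It remains to bound $\Gamma(S_t)$ from below. The recursion $S_{s+1}=M_sS_s+1$ and Lemma 3 give

$$
\psi(S_{s+1})\ge\Big(1-\delta-\frac w{\lambda(s)}\Big)\psi(S_s)+1,\qquad\Gamma(S_{s+1})\ge(1-\delta)\Gamma(S_s)+\delta\,\Gamma(1-D)\,\psi(S_s).
$$

Let $\underline\lambda$ be the minimum in the statement. Then $\delta\le\delta+w/\underline\lambda\le C/\underline\lambda$. The first inequality yields $\psi(S_s)\ge c\underline\lambda$ throughout the second half of $[t-t_1,t]$. The second inequality and (23) then give $\Gamma(S_t)\ge c\underline\lambda$. ∎

### 4.4. Inefficient phase with inflated scores (I)

**Theorem 3.** *Assume (5) and $Y>Y_c$. There are $c,C,u_*,\delta_*>0$ such that for each fixed $0<\delta\le\delta_*$ the following holds w.h.p. Every trajectory started from $u_i(0)=u_0$, with $u_*\le|u_0|\le c/\delta$, satisfies*

$$
\lambda(T)\ge\frac c\delta,\qquad H_T\ge c\qquad\text{for all }T\ge\frac C\delta\log\frac1\delta.
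$$

*Proof.* A point mass has $Y=1/n$, which is smaller than $Y_c$ by (5). Hence Lemma 4 applies. We will choose $\eta$ small, then $u_*$ large, and then $\delta_*$ small, and we assume $|u_0|\le\eta^2/\delta$. Until the last step, $c$ and $C$ do not depend on these choices.

*Growth at small scores.* Equation (20) and $\beta\ge1+c$ give

$$
\ell\cdot u'-\ell\cdot u\ge\delta\big[\beta(\beta-1)c_b\|K\|-CE\big]\ge\delta(c\lambda-CE).
$$

For $4w\le\lambda\le\eta/\delta$, equation (21) gives $E'-E\le-c\delta E/\eta+C\delta\lambda$. Put $V=\ell\cdot u-C_2\eta E$, where the constant $C_2$ is large enough for the two terms in $E$ to have a non-negative sum. For small $\eta$ we obtain $|V|\le C\lambda$ and

$$
V'\ge V+c\delta\lambda\qquad\text{whenever }4w\le\lambda\le\eta/\delta. \tag{25}
$$

*The initial stage.* Let $t_*\le\infty$ be the first time at which $\lambda<4w$. Until then, $\|K\|+E$ grows by a factor of at most $1+C\delta$ per step. Hence

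$$
\lambda(t)\le C\lambda(s)\qquad\text{for }s\le t\le t_*,\quad t-s\le t_1. \tag{26}
$$

By (8), $\|\Pi\mathbf 1\|^2\to1-1/n$. Also $\|K'-K\|\le\delta\lambda$. Put $t_0=\lceil c_2/\delta\rceil$, with $c_2$ a small constant. For $t\le\min(t_0,t_*)$ we then have

$$
c|u_0|\le\|K(t)\|\le\lambda(t)\le C|u_0|\le\eta/\delta.
$$

If $u_*$ is large this forces $t_*>t_0$. Since $\ell\cdot\mathbf 1\to0$, we have $V(0)\ge-C\eta|u_0|$. Summing (25) gives $V(t_0)\ge c|u_0|$ for small $\eta$.

*The scores do not collapse.* Let $t_0<t\le t_*$. There are two cases.

If $\lambda(t)<\eta/(2\delta)$, then $\lambda(t-1)\le\eta/\delta$ by Lemma 2, and (25) applies to the last step.

If $\lambda(t)\ge\eta/(2\delta)$, then $t>t_1$ by (26), and $|u_0|\le2\eta\lambda(t)$. Lemma 4 and (26) give $V(t)\ge(c-C\eta)\lambda(t)-1\ge c\eta/\delta$.

In both cases

$$
V(t)\ge\min\big\{(1+c\delta)V(t-1),\;c\eta/\delta\big\}.
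$$

Thus $V(t)\ge c|u_0|$, and so $\lambda(t)\ge cu_*>4w$. This shows that $t_*=\infty$. It also shows that $\ell\cdot u(t)\ge V(t)\ge c\eta/\delta$ for all $t\ge C\delta^{-1}\log(1/\delta)$, which is the required bound on $\lambda$.

*Predictability.* Now fix $\eta$. Since $\lambda\le C/\delta$ at all times, we have $\delta\,\ell\cdot\bar u_T\ge c$ for $T\ge C\delta^{-1}\log(1/\delta)$, after enlarging $C$. Write $\ell=D\ell_1+\ell_2$ as in (9), with $\ell_2$ so small that $|\delta\,\ell_2\cdot\bar u_T|\le c/2$. It follows that $\|\delta D\bar u_T\|\ge c$. The last term in (22) is $O(1/(\delta T))$, so $\|X\bar a_T\|\ge c$ and $H_T\ge c$. ∎

The bounded frozen and oscillatory phases of [6] are derived under the ansatz that $\lambda(t)$ converges. Within that class of trajectories no condition on the start is needed.

**Proposition 5.** *Assume (5) and $Y>Y_c$, and let $\delta>0$ be small enough. W.h.p., every trajectory along which $\lambda(t)$ has a finite positive limit converges to a fixed point with $c\le\delta\lambda\le C$. If $\Phi=1$ has only one root in $(0,\theta_*)$, the limits (17) hold for all these trajectories.*

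*Proof.* Let $\Lambda=\delta\lim\lambda(t)$. By (22), the time average of $\phi$ tends to $\phi_\Lambda$, so $\|\phi_\Lambda\|\le1$. Since $\|\phi_0\|\ge1+c$, equation (15) forces $\Lambda\ge c$. For small $\delta$ the matrices $M_t$ then tend to a strict contraction, and $u(t)$ converges. Lemma 2 gives $\Lambda\le C$. The last claim follows from the uniform convergence in (14) and the computation of $H$ in Theorem 1. ∎

## 5. Phase diagram for specific populations

We refer to the region $Y<Y_c$ as phase E and to $Y>Y_c$ as phase I. These labels describe the behaviour at small $\delta$ for the starts covered by Theorems 2 and 3.

### 5.1. Uniform rates and two groups

By Jensen's inequality $Y\ge1/n$, with equality only for uniform rates. The equation $1/n=Y_c$ gives $n=n_0$, the transition point found in [6] without memory loss. For any other distribution $Y>Y_c$ at $n_0$, so phase I occupies an interval above $n_0$. Uniform forgetting is thus the only case in which the limit $\delta\to0$ leaves the transition in place.

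Now give a fraction $q\in(0,1)$ of the speculators the value $r=r_1$ and the others $r=1$. Solving (1) as $r_1\to0$ gives

$$
Y\to\begin{cases}qn+\dfrac{(1-qn)^2}{(1-q)n},&qn<1,\\[2mm]\dfrac1{qn},&qn>1.\end{cases}
$$

At $n_p=1$ the second branch meets $Y_c$ at $n=(1+\sqrt{1+3q})/q$. This is the boundary obtained in [6] for a fraction $q$ of agents with perfect memory.

The first branch shows that the transition can be re-entrant. For $q=0.01$ and $n_p=1$, the limits of $Y$ at $n=10,\,80,\,400$ are about $0.18,\,0.80,\,0.25$, while $Y_c$ lies between $0.43$ and $0.5$. For small $r_1$, adding speculators therefore takes the market from E to I and back to E.

### 5.2. Power-law memory times

Let $\nu((0,r])=r^\gamma$ with $\gamma>0$. The memory times $1/r_i$ then follow a Pareto law with tail exponent $\gamma$.

**Corollary 6.** *For this distribution, and under (5), the following hold.*

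*(a) If $\gamma>1/2$, there is a finite $n_c>n_0$ such that the market is in phase I for $n<n_c$ and in phase E for $n>n_c$.*

*(b) If $\gamma\le1/2$, the market is in phase I for every $n>n_0$.*

*(c) Throughout phase I the equation $\Phi=1$ has exactly one root in $(0,\theta_*)$, and Theorem 1 applies to it. For $\gamma\le1/2$ the predictability (17) of this stable state satisfies*

$$
\lim_{n\to\infty}H=\frac{(1-2\gamma)^2}{8(1-\gamma)^2}.
$$

*Proof.* Put $y=\theta/(1+\theta)$. The substitution $r=\theta x$ in (6) gives $\theta I_k'=\gamma(I_k-y^k)$. Direct differentiation gives $\theta I_1'=I_1-I_2$. Hence

$$
\frac{I_2}{I_1}=1-\gamma+\gamma\Big\langle\frac{1+\theta}{r+\theta}\Big\rangle^{-1}. \tag{27}
$$

The right-hand side increases strictly with $\theta$ and tends to $\max(1-\gamma,0)$ as $\theta\to0$. Its value at $\theta_*$ is $Y$. So $Y$ decreases strictly with $n$, towards $\max(1-\gamma,0)$. On the other hand $Y_c$ is non-decreasing in $n$, with limit $1/2$. Since $Y>Y_c$ at $n_0$, parts (a) and (b) follow.

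For (c) we compute

$$
\frac{\theta\Phi'}{\gamma\Phi}=1-\frac{y^2}{I_2}-\Big(1-\frac y{I_1}\Big)\frac{2nI_1}{2n+4n_p+1-2nI_1}.
$$

For $\theta\le\theta_*$ the last fraction is at most $1/n$. Moreover $I_2\ge yI_1$ and $I_1>y$. Thus $\Phi'>0$, and there is exactly one root when $\Phi(\theta_*)>1$.

As $n\to\infty$ this root tends to zero, and $\Phi=1$ reads $(I_2/I_1)(1-\kappa)(2+O(1/n))=1$. By (27), $\kappa\to(1-2\gamma)/[2(1-\gamma)]$. In the same limit (17) reduces to $\kappa^2/2$. ∎

The limit $Y\to1-\gamma$ for $\gamma<1$ coincides with the familiar mean participation ratio of sums of heavy-tailed variables [16].

As an example take $n_p=1$, so that $n_0=3$, and let the $r_i$ be uniform on $(0,1]$. Then $I_1=\theta\log(1+1/\theta)$ and $I_2=\theta/(1+\theta)$, and the transition moves to $n_c\approx4.35$. Now replace each $r_i$ by $r_i^3$. Every agent remembers for longer, but $\gamma$ becomes $1/3$. Phase E disappears, and the predictability of the frozen state tends to $1/32$ as the market becomes crowded.

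## 6. Concluding remarks

We have shown that, in the spherical GCMG, a population with very long memories need not behave like one with perfect memory. Under (5), and for the starts specified in Theorems 2 and 3, the outcome is decided by the single number $Y$, which is unchanged if all rates are multiplied by a common factor. Slow forgetting assigns large positions to the agents who forget least. When these positions no longer fit within the spherical constraint, the scores inflate and the bids become predictable. For power-law memory times with $\gamma\le1/2$, adding speculators does not repair this.

Several points remain open. We have not treated the line $Y=Y_c$, initial scores larger than $c/\delta$, or $n_p<1/4$. In phase I, Theorem 3 bounds the predictability from below, but does not show that the trajectory converges to a frozen state. Weakly biased starts are covered only by Proposition 5, which assumes that $\lambda(t)$ converges. Finally, the mechanism relies on the constraint being shared by all speculators. We make no claim about the conventional GCMG, in which each position is bounded separately. It would be interesting to know how much of the effect survives in models which interpolate between the two kinds of constraint.
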